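# Sample Complexity of Local Metric Learning for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far a local metric can reduce the curse of dimensionality in Nadaraya-Watson (NW) regression. Noh, Sugiyama, Kim, Park and Lee showed that a metric acting in two dimensions cancels the leading bias for Gaussian inputs and a linear target. We treat every polynomial target of fixed degree, and we optimize over all query-dependent Mahalanobis metrics and all monotone kernels. With $N$ samples, the best estimator behaves as the target clipped to an explicit interval determined by $\log N$. This gives the logarithm of the sample size at which learning begins, up to constants, in terms of tensor norms of the target. For a random target of degree $k$ in $D$ dimensions, bandwidth selection needs $\exp(\Omega(D))$ samples, the best rank-two metric needs $\exp(\Theta(D^{1-1/k}))$, and the best unrestricted metric needs $\exp(\Theta(D^{1-1/(k-1)}))$. We also obtain the exact limiting learning curves.

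## 1 Introduction

Given data $\{\mathbf x_i,y_i\}_{i=1}^N$ with $\mathbf x_i\in\mathbb R^D$, the NW estimator with a metric $A\succeq0$ is

$$
\widehat y(\mathbf x)=\frac{\sum_{i}K(\|\mathbf x_i-\mathbf x\|_A)\,y_i}{\sum_{i}K(\|\mathbf x_i-\mathbf x\|_A)},\qquad \|\mathbf u\|_A^2=\mathbf u^\top A\mathbf u. \tag{1}
$$

With an isotropic kernel, it generally needs a number of samples exponential in $D$. Local metric learning tries to avoid this by choosing a different $A$ at each query.

Noh et al. [1] proved that for jointly Gaussian $(\mathbf x,y)$, adjusting the metric in a two-dimensional subspace removes the leading term of the bias. Their experiments suggest that the benefit extends to nonlinear targets in high dimension. They also expect very accurate estimation when the true derivatives of the target are available. This raises two questions. How many samples does a nonlinear target need under the best possible metric? Are two dimensions still enough?

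Earlier theory does not answer these questions. Bias cancellation by a local bandwidth matrix goes back to Terrell and Scott [2], and it concerns fixed $D$ and a vanishing bandwidth. Dimension-independent rates for learned metrics assume low-dimensional structure in the target [3, 4]. The high-dimensional analysis of Zavatone-Veth and Pehlevan [5] uses a fixed kernel.

In this work, we answer both questions for Gaussian inputs and polynomial targets. The table gives the order of $\log N$ needed for a random target of pure degree $k$.

| Metric chosen at each query | $k=2$ | $k=3$ | general $k\ge2$ |
|---|---|---|---|
| Bandwidth only | $\gtrsim D$ | $\gtrsim D$ | $\gtrsim D$ |
| $\gamma I$ + rank two, as in [1] | $D^{1/2}$ | $D^{2/3}$ | $D^{1-1/k}$ |
| Unrestricted | $1$ | $D^{1/2}$ | $D^{1-1/(k-1)}$ |

A local metric therefore removes the exponential dependence on $D$, and a full metric gains exactly one degree over a rank-two metric. From degree three on, no metric achieves a polynomial sample size, even when it is designed with complete knowledge of the target.

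The main technical step compares the Gaussian conditioned on an arbitrary ellipsoid with a tilted Gaussian, with an error that does not depend on $D$. Tilting followed by Fourier inversion is the classical route to conditional limit theorems [6]. The tensor norms we use come from Latała's moment estimates [7]. The sampling argument in the upper bound is that of Chatterjee and Diaconis [8].

Section 2 sets up the problem, and Section 3 computes the effect of a metric on the bias. Section 4 proves the main theorem and constructs the metric. Section 5 derives learning curves, and Section 6 concludes.

## 2 Local Metrics in Kernel Regression

The inputs and the query are independent $\mathcal N(0,I)$ vectors. Any nondegenerate Gaussian takes this form after whitening. The labels are $y_i=y(\mathbf x_i)+\xi_i$, with independent centered Gaussian noise of variance at most one.

The target is a polynomial of degree at most $d$, with mean zero and variance one. Its Hermite expansion is

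$$
y(\mathbf x)=\sum_{k=1}^d\langle T_k,\mathrm{He}_k(\mathbf x)\rangle,\qquad \sum_k k!\,\|T_k\|^2=1,
$$

where $T_k$ is a symmetric $k$-tensor. Unmarked norms are Euclidean or Frobenius. Constants $c,C>0$ depend only on $d$. We often use Gaussian hypercontractivity: $\|f\|_{L^p}\le(p-1)^{d/2}\|f\|_{L^2}$ for $p\ge2$ and polynomials $f$ of degree at most $d$.

Let $\mathcal M_r$ be the set of symmetric matrices $\gamma I+B$ with $\operatorname{rank}B\le r$. Any real spectral function of a matrix in $\mathcal M_r$ is again in $\mathcal M_r$. The bandwidth is absorbed in $A$, so bandwidth selection corresponds to $r=0$, the metric of [1] to $r=2$, and unrestricted metrics to $r=D$.

Define the best achievable error

$$
\mathcal E_r(N)=\inf\big(\mathbb E\,[(\widehat y(\mathbf x)-y(\mathbf x))^2]\big)^{1/2}.
$$

The infimum is over measurable choices, at each query, of a positive semidefinite $A\in\mathcal M_r$ and a nonincreasing kernel $K\ge0$. We set $0/0=0$ in Eq. (1). The choices may depend on the target and on independent training data, but not on the $N$ samples being averaged. Proposition 6 treats dependence on those samples. The constant predictor has error one.

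## 3 Bias of the Estimator in High Dimension

### 3.1 Exact Effect of a Metric

Fix $\mathbf x$ and $A$, and put $q(\mathbf u)=\frac12\|\mathbf u-\mathbf x\|_A^2$. Weighting the input density by $e^{-q}$ and normalizing gives

$$
Q=\mathcal N(P\mathbf x,\,I-P),\qquad P=A(I+A)^{-1}.
$$

For any pair $\theta=(\mathbf m,P)$ with $0\preceq P\prec I$, let $F(\theta)$ be the mean of $y$ under $\mathcal N(\mathbf m,I-P)$. The Hermite generating function $e^{\mathbf v^\top\mathbf u-\|\mathbf v\|^2/2}$ has mean $e^{\mathbf v^\top\mathbf m-\mathbf v^\top P\mathbf v/2}$ under this law. Hence

$$
F(\theta)=\sum_{k=1}^d\sum_{0\le j\le k/2}\frac{k!}{2^j j!\,(k-2j)!}\big\langle T_k,\ \mathbf m^{\otimes(k-2j)}\otimes(-P)^{\otimes j}\big\rangle. \tag{2}
$$

This polynomial also defines $F$ for complex $\theta$. We write $\|\theta\|^2=\|\mathbf m\|^2+\|P\|^2$.

For $\operatorname{Re}z>0$, put $P_z=zA(I+zA)^{-1}$, $\theta_z=(P_z\mathbf x,P_z)$ and $M(z)=\mathbb E\,e^{-zq}$. Use coordinates in which $P=P_1$ is diagonal, with entries $p_l\in[0,1)$. Gaussian integration and analytic continuation give

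$$
\mathbb E[y\,e^{-zq}]=M(z)F(\theta_z),\qquad
\log\frac{M(1+s)}{M(1)}=-\frac12\sum_l\Big[\log(1+sp_l)+x_l^2(1-p_l)\frac{sp_l}{1+sp_l}\Big]. \tag{3}
$$

### 3.2 Cost of Reducing the Bias

To cancel the bias, a metric must move $F$ from $0$ to $y(\mathbf x)$. We measure the cost of this movement by the divergence of $\mathcal N(\mathbf m,I-P)$ from the input law:

$$
\mathrm{KL}(\theta)=\tfrac12\big(\|\mathbf m\|^2-\operatorname{tr}P-\log\det(I-P)\big)\ \ge\ \tfrac12\|\mathbf m\|^2+\tfrac14\|P\|^2. \tag{4}
$$

By convexity, $\mathrm{KL}(\lambda\theta)\le\lambda\,\mathrm{KL}(\theta)$ for $\lambda\in[0,1]$. Differentiating Eq. (3) twice gives

$$
V:=\operatorname{Var}_Q(q)=\sum_l p_l^2\big(\tfrac12+x_l^2(1-p_l)\big)\le2\,\mathrm{KL}(\theta_1). \tag{5}
$$

The values that can be reached at cost $L$ form the set

$$
\mathcal I_r(L)=\{F(\mathbf m,P):\ \mathbf m\in\mathbb R^D,\ P\in\mathcal M_r,\ 0\preceq P\prec I,\ \mathrm{KL}(\mathbf m,P)\le L\}.
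$$

The parameter set is compact and star-shaped about zero, so $\mathcal I_r(L)$ is a compact interval containing $0$. It does not depend on the query. Let $\rho_r(L)$ be the largest absolute value in it.

## 4 Optimal Metric for Nadaraya-Watson Regression

### 4.1 Nadaraya-Watson Regression for Polynomial Targets

For an interval $J$, let $\delta(J)=(\mathbb E\operatorname{dist}(y(\mathbf x),J)^2)^{1/2}$. This is the error made by clipping the target to $J$.

**Theorem 1:** *Let $r\ge0$ and $L\ge2$. Write $\mathcal I_r(L)=[a,b]$, $\rho=\rho_r(L)$ and $\eta=\sqrt{(\log L)/L}+\sqrt{L/D}$.*

*(a) If $N\le e^L$, then with $\Delta=C\rho/\sqrt L$,*
$$\mathcal E_r(N)\ge\delta([a-\Delta,\ b+\Delta]).$$

*(b) If $N\ge e^L$, then with $\Delta'=C\rho\eta$,*
$$\mathcal E_{r+2}(N)\le\delta\big([\min(a+\Delta',0),\ \max(b-\Delta',0)]\big)+C/L .$$
*The Gaussian kernel suffices in (b).*

When $1\ll L\ll D$, both corrections are a vanishing fraction of the length of the interval. Part (a) is proved using Proposition 2 and Lemma 3 below. Part (b) is proved in Section 4.2.

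For a symmetric $k$-tensor $T$, define

$$
\|T\|_{j,r}=\max\ \langle T,\ \mathbf v_1\otimes\cdots\otimes\mathbf v_{k-2j}\otimes B_1\otimes\cdots\otimes B_j\rangle ,
$$

where the maximum is over unit vectors $\mathbf v_i$ and matrices $B_i\in\mathcal M_r$ of unit Frobenius norm. Set

$$
R_r(L)=\sum_{k=1}^d\sum_{0\le j\le k/2}L^{(k-j)/2}\,\|T_k\|_{j,r}. \tag{6}
$$

**Proposition 2:** *For $L\ge1$, we have $cR_r(L)\le\rho_r(L)\le CR_r(L)$ and $R_{r+5}(L)\le CR_r(L)$.*

*Moreover, let $\theta,\theta'$ be complex pairs of norm at most $\lambda\sqrt L$, where $\lambda\ge1$. If the real and imaginary parts of $P$, $P'$ and $P-P'$ lie in $\mathcal M_{r+5}$, then*

$$
|F(\theta)-F(\theta')|\le C\lambda^d\,\frac{\rho_r(L)}{\sqrt L}\,\|\theta-\theta'\|. \tag{7}
$$

**Proof:** Eqs. (2) and (4) give $\rho_r\le CR_r$.

We next compare different ranks. Every unit matrix in $\mathcal M_r$ can be written as

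$$
\gamma I+B,\qquad \|\gamma I\|\le\sqrt2,\quad\|B\|\le3,\quad\operatorname{rank}B\le2r. \tag{8}
$$

For $r\le D/2$, take $\gamma$ to be an eigenvalue of multiplicity at least $D-r$. Otherwise take $\gamma=0$.

If $r\le5d(r'+1)$, split $B$ spectrally into at most $20d$ pieces of rank at most $\max(r',1)$. When $r'=0$, regard each rank-one piece as two vectors, which only increases its power of $L$ in Eq. (6). Multilinearity gives

$$
R_r\le CR_{r'}\qquad\text{whenever } r\le5d(r'+1). \tag{9}
$$

We now show that $R_r\le C\rho_{dr}$. Each term of Eq. (6) is $T_k$ evaluated on vectors and matrices of norm $\sqrt L$. Decompose each of these matrices spectrally as

$$
B^+-B^-+\sum_{|\mu_l|>1}\mu_l\mathbf u_l\mathbf u_l^\top ,
$$

where $B^\pm\in\mathcal M_r$, $0\preceq B^\pm\preceq I$ and $\|B^\pm\|^2\le L$. In the last sum, $\sum|\mu_l|\le\sum\mu_l^2\le L$. That sum is therefore an absolutely convex combination of tensor squares of vectors of norm $\sqrt L$.

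It thus suffices to bound, for each $j$, the values $\langle T_k,\mathbf m_1\otimes\cdots\otimes\mathbf m_{k-2j}\otimes B_1\otimes\cdots\otimes B_j\rangle$ in which all arguments have norm at most $\sqrt L$, $B_i\in\mathcal M_r$ and $0\preceq B_i\preceq I$.

For $\alpha_i,\beta_i\in[0,1/(2d)]$, the pair $(\sum\alpha_i\mathbf m_i,\sum\beta_iB_i)$ has cost at most $L$, and its matrix lies in $\mathcal M_{dr}$. So $F$, as a polynomial in $(\alpha,\beta)$, is bounded by $\rho_{dr}$ on this cube. It has degree at most $d$ in at most $d$ variables, so its coefficients are bounded by $C\rho_{dr}$. By Eq. (2), the coefficient of the product of all the variables is $\pm k!\,2^{-j}$ times the value we need to bound.

This proves $R_r\le C\rho_{dr}$ for every $r$. Together with Eq. (9), it gives $R_r\le CR_{\lfloor r/d\rfloor}\le C\rho_r$.

Finally, the $(k,j)$ term of Eq. (2) is multilinear in $k-j$ arguments. Replacing them one at a time bounds its change by $C\|T_k\|_{j,r+5}(\lambda\sqrt L)^{k-j-1}\|\theta-\theta'\|$. Summing gives Eq. (7). ∎

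Eq. (2) describes the Gaussian kernel with infinitely many samples. It does not yet limit a finite-sample estimator, which may use a different kernel or concentrate on a few neighbors. The next lemma covers these cases.

**Lemma 3:** *Let $A\in\mathcal M_r$ be positive semidefinite, $L\ge1$ and $t\ge0$. If the ellipsoid $E=\{q\le\tau\}$, with any center $\mathbf x$, has Gaussian probability at least $e^{-L-t}$, then*

$$
\operatorname{dist}\big(\mathbb E[y\mid E],\ \mathcal I_r(L)\big)\le C(1+t)^{d+1}\rho_r(L)/\sqrt L .
$$

**Proof:** The case $A=0$ is trivial. Otherwise $q$ has no atoms and $\tau>0$. Write $\rho=\rho_r(L)$.

*Choice of the tilt.* The function $G(w)=\Pr(q\le w)$ is strictly increasing for $w>0$. It is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [9]. So $\log G$ has a positive supergradient at $\tau$. Multiplying $A$ and $\tau$ by this number leaves $E$ unchanged and makes the supergradient equal to one. After this rescaling, $\tau$ is a mode of the log-concave function

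$$
f(w)=e^{-w}G(w)/M(1).
$$

This function is the density of $q+\zeta$, where the input has law $Q$ and $\zeta$ is an independent standard exponential variable. In particular $f\le1$, its mean is $\mathbb E_Qq+1$, and its variance is $1+V$.

A unimodal density with standard deviation $\sigma$ has maximum at least $1/(\sqrt{12}\sigma)$, and its mode lies within $\sqrt3\sigma$ of its mean [10]. Therefore

$$
f(\tau)\ge\frac1{\sqrt{12(1+V)}},\qquad \tau\le\mathbb E_Qq+1+\sqrt{3(1+V)}. \tag{10}
$$

*Cost of the tilt.* Put $\kappa=\mathrm{KL}(\theta_1)=-\log M(1)-\mathbb E_Qq$. Since $-\log M(1)=\log f(\tau)+\tau-\log G(\tau)$, Eqs. (5) and (10) give

$$
\kappa\le L+t+1+\sqrt{3+6\kappa}.
$$

Hence $\kappa\le L+C(1+t)\sqrt L$. The pair $\min(1,L/\kappa)\,\theta_1$ has cost at most $L$. By Eq. (4), it lies within $C(1+t)$ of $\theta_1$. Eq. (7) now gives

$$
\operatorname{dist}(F(\theta_1),\mathcal I_r(L))\le C(1+t)^{d/2+1}\rho/\sqrt L. \tag{11}
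$$

*Comparison of the ellipsoid with the tilt.* Let

$$
g(w)=e^{-w}\,\mathbb E\big[(y-F(\theta_1))\,\mathbf 1\{q\le w\}\big]/M(1),
$$

so that $\mathbb E[y\mid E]-F(\theta_1)=g(\tau)/f(\tau)$. The function $g$ is continuous and integrable. By Eq. (3),

$$
\int e^{-isw}g(w)\,dw=\frac{M(1+is)}{M(1)}\cdot\frac{F(\theta_{1+is})-F(\theta_1)}{1+is}. \tag{12}
$$

The first factor has modulus $e^{-\Lambda(s)}$, where

$$
\Lambda(s)=\frac14\sum_l\log(1+s^2p_l^2)+\frac12\sum_lx_l^2(1-p_l)\frac{s^2p_l^2}{1+s^2p_l^2}.
$$

The same quantity controls how far the parameters move:

$$
\|\theta_{1+is}-\theta_1\|^2=\sum_l(1+x_l^2)(1-p_l)^2\frac{s^2p_l^2}{1+s^2p_l^2}\le4\Lambda(s).
$$

Apply Eq. (7) with $\lambda=C\sqrt{1+t+\Lambda}$, and absorb the powers of $\Lambda$ in the exponential. The modulus of Eq. (12) is then at most

$$
C(1+t)^{d/2}\frac{\rho}{\sqrt L}\,H(s),\qquad H(s)=\frac{\min(1,\sqrt{\Lambda})\,e^{-\Lambda/2}}{\sqrt{1+s^2}}.
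$$

We claim that $\int H\le C/\sqrt{1+V}$. With $p=\max_lp_l<1$, the definition of $\Lambda$ gives

$$
\frac{Vs^2}{2(1+p^2s^2)}\le\Lambda\le\frac{Vs^2}2,\qquad \Lambda\ge\tfrac14\log(1+p^2s^2).
$$

Combining the two lower bounds,

$$
6\Lambda\ge\log(1+p^2s^2)+\log\Big(1+\frac{Vs^2}{1+p^2s^2}\Big)\ge\log(1+Vs^2).
$$

There are two cases.

- If $V\le1$, then $H\le\sqrt V$ for $|s|\le V^{-1/2}$, and $H\le(\sqrt V|s|)^{-1/6}/|s|$ elsewhere. The integral is at most $C$.
- If $V>1$, then $H\le e^{-Vs^2/8}$ for $|s|\le1$. For $|s|>1$ we have both $\Lambda\ge V/4$ and $\Lambda\ge\frac13\log|s|$, so $H\le e^{-V/16}|s|^{-13/12}$. The integral is at most $C/\sqrt V$.

This proves the claim. Fourier inversion and Eq. (10) give $|g(\tau)|/f(\tau)\le C(1+t)^{d/2}\rho/\sqrt L$. Adding Eq. (11) proves the lemma. ∎

**Proof of Theorem 1(a):** Fix the query, the metric and the kernel, and regard $K$ as a nonincreasing function of $q$. By exchangeability, $\mathbb E\,\widehat y(\mathbf x)=\mathbb E[y\,\psi(q)]$, where

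$$
\psi(w)=N\,\mathbb E\,\frac{K(w)}{K(w)+\sum_{i\ge2}K(q(\mathbf x_i))}.
$$

This function is nonincreasing, with $0\le\psi\le N$ and $\mathbb E\,\psi(q)\le1$. Up to a null set, each level set $E_u=\{\psi(q)>u\}$ is an ellipsoid, the whole space, or empty. Thus

$$
\mathbb E\,\widehat y(\mathbf x)=\int_0^N\mathbb E[y\mid E_u]\,\pi(du),\qquad\pi(du)=\Pr(E_u)\,du .
$$

The measure $\pi$ has total mass at most one. The levels with $\Pr(E_u)\le e^{-L-t}$ have mass at most $Ne^{-L-t}\le e^{-t}$.

Since $\mathcal I_r(L)$ is convex and contains zero, integrating Lemma 3 shows that $\mathbb E\,\widehat y(\mathbf x)\in[a-\Delta,b+\Delta]$ at every query. The mean square error is at least the squared bias, which proves (a). ∎

### 4.2 Construction of the Metric

A kernel centered at $\mathbf x$ produces only pairs with $\mathbf m=P\mathbf x$. The following construction restores this constraint by changing $P$ in two dimensions. It is cheap because a typical query has norm about $\sqrt D$.

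---

**Algorithm 1** Local metric at cost $L$

**Input:** the target $y$, the budget $L$, and a query $\mathbf x$.

1. Let $y^\circ$ be the point nearest to $y(\mathbf x)$ in the interval of Theorem 1(b).
2. Take a fixed pair attaining the endpoint of $\mathcal I_r(L)$ on the side of $y^\circ$. Multiply it by $1-C_1\eta$ and call the result $(\mathbf m,P)$.
3. Let $\Pi$ be the projection onto $\{\mathbf x,\mathbf m\}^\perp$, and set
$$
\mathbf w=\mathbf m+\frac{12L}{\|\mathbf x\|^2}\,\mathbf x,\qquad P'=\Pi P\Pi+\frac{\mathbf w\mathbf w^\top}{\mathbf w^\top\mathbf x}.
$$
4. Find the smallest $\lambda\in[0,1]$ with $F(\lambda\mathbf w,\lambda P')=y^\circ$.

**Output:** $A=\lambda P'(I-\lambda P')^{-1}$.

---

We also need to know that $N$ samples suffice to realize a given tilt. The next lemma is proved in the Appendix.

**Lemma 4:** *Let $L\ge2$, $N\ge e^L$ and $\beta=8(d+2)$. If $\mathrm{KL}(\theta_1)\le L-2\beta\sqrt{L\log L}$, then the estimator with kernel $e^{-q}$ satisfies $\mathbb E[(\widehat y(\mathbf x)-F(\theta_1))^2]\le C/L^2$.*

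**Proof of Theorem 1(b):** We may assume that $\eta$ is below a small constant, and in particular that $L\le D/384$. Otherwise $\Delta'\ge\rho$ for large $C$, the interval is $\{0\}$, and $A=0$ gives error at most $1+\sqrt{2/N}$.

Call a query regular if $\|\mathbf x\|^2\ge D/2$ and $|\mathbf m^\top\mathbf x|\le2L$ for both vectors $\mathbf m$ that can occur in Step 2. Since $\|\mathbf m\|^2\le2L$, irregular queries have probability at most $e^{-D/16}+4e^{-L}$. We use $A=0$ on them. By Hölder's inequality and hypercontractivity, they add at most $C/L$ to the error.

For a regular query, we have $P'\mathbf x=\mathbf w$ and

$$
\mathbf w^\top\mathbf x\ge10L,\qquad\|\mathbf w\|^2\le\|\mathbf m\|^2+384L^2/D\le3L,\qquad\|\mathbf w-\mathbf m\|\le17L/\sqrt D .
$$

The rank-one term of $P'$ has eigenvalue at most $0.3$, and it is orthogonal to $\Pi P\Pi$. The ordered eigenvalues of $\Pi P\Pi$ are at most those of $P$. So $0\preceq P'\prec I$, and for a large enough $C_1$,

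$$
\mathrm{KL}(\mathbf w,P')\le(1-C_1\eta)L+192L^2/D+1\le L-2\beta\sqrt{L\log L}.
$$

Furthermore $P'\in\mathcal M_{r+2}$, and $P'-P$ has rank at most five and norm at most four. Hence $(\mathbf w,P')$ is within $C\eta\sqrt L$ of the pair attaining the endpoint. Eq. (7), applied to Steps 2 and 3 in turn, shows that $F(\mathbf w,P')$ is within $\Delta'$ of that endpoint.

Step 4 therefore succeeds by the intermediate value theorem. The output lies in $\mathcal M_{r+2}$ and has $\theta_1=(\lambda\mathbf w,\lambda P')$, so $F(\theta_1)=y^\circ$. Lemma 4 and the triangle inequality finish the proof. ∎

The target need not be known exactly. A metric designed for another normalized polynomial $\tilde y$ of degree at most $d$ adds at most $C(\log N)^{d/2}\|\tilde y-y\|_{L^2}$ to the error obtained for $\tilde y$. This follows by bounding $\max_i|(\tilde y-y)(\mathbf x_i)|$ as in the Appendix. When $\log N\le D$, Hermite coefficients estimated from polynomially many additional samples are therefore enough. Such a pilot is already a good predictor, so the role of Algorithm 1 is to show that the lower bound is attained.

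### 4.3 Interpretation of the Sample Complexity

Define $L_r^*(y)=\min\{L\ge1:R_r(L)\ge1\}$.

**Corollary 5:** *Let $2\le r\le D$, $\epsilon\in(0,1)$ and $D\ge D_0(d,\epsilon)$.*

1. *If $2\le\log N\le c\,\epsilon^2L_r^*$, then $\mathcal E_r(N)\ge1-\epsilon$.*
2. *If $\log N\ge CL_r^*$, then $\mathcal E_r(N)\le1-c$.*
3. *If $y$ is odd and $\log N\ge C(d,\epsilon)L_r^*$, then $\mathcal E_r(N)\le\epsilon$.*
4. *For $d\ge2$, every target has $L_r^*\le C\min\{D^{1-1/d},\ D\,r^{-1/(d-1)}\}$. For $d=1$, $L_r^*=1$.*

**Proof:** Eq. (6) gives $R_r(\lambda L)\ge\sqrt\lambda\,R_r(L)$ for $\lambda\ge1$. In claim 1, this yields $R_r(\log N)\le\sqrt c\,\epsilon$. For small $c$, the interval in Theorem 1(a) then lies in $[-\epsilon,\epsilon]$, which proves the claim.

For claim 4, choose $k$ with $\|T_k\|\ge c$. The case $k=1$ is immediate, so let $k\ge2$. Fixing $k-1$ indices of $T_k$ in the best way gives $\|T_k\|_{0,r}\ge cD^{-(k-1)/2}$. Fixing $k-2$ indices, and keeping the $r$ eigenvalues of largest modulus in the remaining matrix, gives $\|T_k\|_{1,r}\ge c\sqrt r\,D^{-(k-1)/2}$. Hence for $1\le L\le D$,

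$$
R_r(L)\ge c\,(L/D)^{(d-1)/2}(\sqrt L+\sqrt r). \tag{13}
$$

The right side is at least $c$ when $L$ is the minimum in claim 4, and the claim follows.

For claims 2 and 3, apply Theorem 1(b) with rank $r-2$ and $L=\lambda L_r^*$, where $\lambda$ is a large constant. Proposition 2 gives $\rho\ge c\sqrt\lambda$. By claim 4, $\eta$ is small, so $\Delta'\le\rho/2$. The clipping interval therefore contains $[0,\rho/2]$ or $[-\rho/2,0]$. It contains both when $y$ is odd, since then $F(-\mathbf m,P)=-F(\mathbf m,P)$.

Hypercontractivity gives $\mathbb E(|y|-\rho/2)_+^2\le C/\rho^2$. Since $\mathbb Ey=0$, it also gives $\mathbb E\,y_\pm^2\ge(\mathbb E|y|/2)^2\ge c$. Both claims follow. ∎

Latała's estimate [7] for the $L$-th moment of a Gaussian chaos resembles Eq. (6), but it sums over all partitions of the tensor indices. A metric moves only a mean and a covariance, and it reaches only the partitions into singletons and pairs. Extreme labels that arise from larger blocks are present in the sample, but no ellipsoid chosen in advance can collect them.

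For example, take the additive target $(k!D)^{-1/2}\sum_l\mathrm{He}_k(x_l)$ with $k\ge3$. By the Cauchy–Schwarz inequality, every norm in Eq. (6) is at most $(k!D)^{-1/2}$, with equality for $j=0$. So $L_r^*\asymp D^{1/k}$ at every rank.

Oddness cannot be dropped from claim 3. The convex target $(\|\mathbf x\|^2-D)/\sqrt{2D}$ has $R_r(L)\asymp\sqrt L$ for $L\le D$, so $L^*_r\asymp1$. However, its upper endpoint is $b=2L/\sqrt{2D}$. For large $D$, Theorem 1(a) keeps the error above a positive constant as long as $\log N\le\sqrt D$.

Finally, consider metrics fitted to the very samples being averaged. Such a metric can single out any one training point, so some restriction is needed. The next proposition, proved in the Appendix, shows that concentrating the weights is the only way to leave the interval.

**Proposition 6:** *Let $L=\log N\ge2$. With probability at least $1-2/N$, the following holds simultaneously for all queries, all positive semidefinite $A\in\mathcal M_r$ and all nonincreasing kernels:*

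$$
\operatorname{dist}(\widehat y(\mathbf x),\mathcal I_r(L))\le C\rho_r(L)/\sqrt L+CD\,L^{(d+1)/2}\sqrt{w_{\max}},
$$

*where $w_{\max}$ is the largest normalized weight in Eq. (1).*

## 5 Learning Curves for Random Targets

Fix $k\ge2$. Let $\mathbf G$ be a $k$-tensor with independent standard normal entries, and let $S$ be its symmetrization. Take $y=\langle T,\mathrm{He}_k\rangle$, where $T$ is the positive multiple of $S$ that gives unit variance.

It is known that $D^{-1/2}\max_{\|\mathbf v\|=1}\langle\mathbf G,\mathbf v^{\otimes k}\rangle$ converges in probability to a constant $E_k>0$. This is the ground-state energy of the spherical $k$-spin model [11, 12], and $E_2=\sqrt2$. For a standard normal $Z$, put

$$
\Psi(s)=\mathbb E\,(|Z|-s)_+^2 .
$$

**Theorem 7:** *With probability tending to one as $D\to\infty$,*
$$L_r^*\asymp\min\{D^{1-1/k},\ D\,r^{-1/(k-1)}\}\qquad\text{for all }2\le r\le D.$$
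*The following statements hold in probability, for fixed $\alpha>0$.*

*(a) If $\log N=o(D)$, then $\mathcal E_0(N)\ge1-o(1)$.*

*(b) If $2\le r=o(D^{1-1/k})$ and $\log N\sim\alpha D^{1-1/k}$, then*
$$\mathcal E_r(N)^2\to\Psi\big((2\alpha)^{k/2}E_k\big).$$

*(c) If $k\ge3$ and $\log N\sim\alpha D^{1-1/(k-1)}$, then*
$$
\mathcal E_D(N)^2\to\Psi(s),\qquad s^2=\binom k2(2k-4)^{k-2}\Big(\frac{\alpha}{k-1}\Big)^{k-1}.
$$

*(d) If $k=2$, then for each $\epsilon>0$ there is an $N$, independent of $D$, with $\mathcal E_D(N)\le\epsilon+o(1)$.*

**Proof:** *Tensor norms.* The variable $\|S\|^2$ is chi-square with $\binom{D+k-1}{k}$ degrees of freedom, so $T=(1+o(1))D^{-k/2}S$.

For $n\le k$ unit arguments, $\|\bigotimes a_i-\bigotimes a_i'\|^2\le n\sum\|a_i-a_i'\|^2$. By the Sudakov–Fernique inequality, $\mathbb E\sup\langle\mathbf G,\bigotimes a_i\rangle$ is therefore at most $\sqrt n$ times the sum of the Gaussian widths of the sets over which the $a_i$ range. The same bound holds for $S$, which is an average of permuted copies of $\mathbf G$.

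Unit vectors have width at most $\sqrt D$. By Eq. (8), unit matrices in $\mathcal M_r$ have width at most $C\sqrt{(r+1)D}$. Gaussian concentration then gives, with probability tending to one and for all $r$,

$$
\|S\|_{0,r}\le C\sqrt D,\qquad\|S\|_{j,r}\le C\sqrt{(r+1)D}\quad(j\ge1). \tag{14}
$$

So Eq. (13), with $d=k$, is tight up to a constant. This proves the formula for $L_r^*$.

The same comparison shows that every matrix flattening of $T$ has operator norm $O(D^{-1/2})$. Hence all contractions of $T$ with itself over $1,\dots,k-1$ indices tend to zero in norm. By the Nualart–Peccati theorem [13], this implies that $y(\mathbf x)$ is asymptotically standard normal. Its fourth moments are bounded, so $\delta([-s,s])^2\to\Psi(s)$.

In (b) and (c), take $L=\log N$, so that $\eta\to0$. By Theorem 1, it remains to find the limit of the interval.

*Part (b).* By Eq. (14), the terms of Eq. (2) with $j\ge1$ are $O(\sqrt{(r+1)/L})=o(1)$. The term with $j=0$ is $\langle T,\mathbf m^{\otimes k}\rangle$, where $\|\mathbf m\|^2\le2L$, and all such $\mathbf m$ are allowed when $P=0$. Its extremes converge to $\pm(2\alpha)^{k/2}E_k$. This applies to both $\mathcal I_r$ and $\mathcal I_{r-2}$.

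*Parts (c) and (d).* Here the term with $j=0$ is $O(\sqrt{L/D})$, and the terms with $j\ge2$ are $O(L^{-1/2})$. Only $j=1$ remains.

For a unit vector $\mathbf v$, let $S_{\mathbf v}=S(\mathbf v^{\otimes(k-2)},\cdot,\cdot)$, with positive and negative parts $S_{\mathbf v}^\pm\succeq0$. For a symmetric $B$ supported on $\mathbf v^\perp$, the variable $\langle S_{\mathbf v},B\rangle$ has variance $\|B\|^2/\binom k2$. The entries involving the direction $\mathbf v$ contribute $O(D)$ to $\mathbb E\|S_{\mathbf v}\|^2$. Since $S_{\mathbf v}$ and $-S_{\mathbf v}$ have the same law,

$$
\mathbb E\|S_{\mathbf v}^\pm\|^2=\frac{D^2}{4\binom k2}+O(D).
$$

The norms $\|S_{\mathbf v}^\pm\|$ are 1-Lipschitz in $\mathbf G$. They therefore deviate from their means by $O(\sqrt{D\log D})$, uniformly over a $D^{-1}$-net of the sphere. By Eq. (14), they are $CD$-Lipschitz in $\mathbf v$. So uniformly in $\mathbf v$,

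$$
\|S_{\mathbf v}^\pm\|=(1+o(1))\,\tfrac12D\tbinom k2^{-1/2}.
$$

For $P\succeq0$, we have $\pm\langle S_{\mathbf v},P\rangle\le\|S^\pm_{\mathbf v}\|\,\|P\|$, with equality when $P$ is proportional to $S_{\mathbf v}^\pm$. By Eq. (14), such a $P$ with $\|P\|^2\le4L$ has operator norm $O(\sqrt{L/D})$. The inequality in Eq. (4) is then an asymptotic equality. The endpoints of $\mathcal I_D(L)$ are thus, up to $o(1)$,

$$
\pm\tfrac12\tbinom k2^{1/2}D^{1-k/2}\,\max\big\{\mu^{k-2}\nu:\ \mu,\nu\ge0,\ \mu^2/2+\nu^2/4\le L\big\}.
$$

The maximum occurs at $\mu^2=2L(k-2)/(k-1)$ and $\nu^2=4L/(k-1)$, which gives (c). For $k=2$ and fixed $L$, the endpoints tend to $\pm\sqrt L$. Theorem 1(b) with a large fixed $L$ gives (d).

*Part (a).* Take $L=\max(2,\log N)$. When $A$ is a multiple of $I$, every pair in the proofs of Lemma 3 and Theorem 1(a) is a complex multiple of $(\mathbf x,I)$. Those proofs therefore hold with $\rho$ replaced by

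$$
R_{\mathbf x}=\sum_jL^{(k-j)/2}\Big|\Big\langle T,\ (\mathbf x/\|\mathbf x\|)^{\otimes(k-2j)}\otimes(I/\sqrt D)^{\otimes j}\Big\rangle\Big|
$$

and the interval replaced by $[-CR_{\mathbf x},CR_{\mathbf x}]$. They give $|\mathbb E\,\widehat y(\mathbf x)|\le CR_{\mathbf x}$ for every bandwidth and kernel. Each inner product above has mean square at most $D^{-k}$ over $T$. So $\mathbb ER_{\mathbf x}^2\le C(L/D)^k\to0$, and Markov's inequality gives (a). ∎

By Corollary 5, random targets have the largest possible $L_r^*$ for their degree, up to a constant. Part (b) also gives a precise form to the observation of [1] about two dimensions. Rank two has the same learning curve as every rank $o(D^{1-1/k})$, and the required sample size falls only at higher ranks.

## 6 Conclusions

We have characterized what the best local metric can do for NW regression with Gaussian inputs and polynomial targets. A sample of size $N$ pays for $\log N$ nats of change in the mean and covariance of the inputs, and no monotone kernel obtains appreciably more. This budget gives a dimension-free sample size for linear and typical quadratic targets. For typical targets of higher degree, the sample size is a stretched exponential, although polynomial regression needs only polynomially many samples. Better estimation of the metric cannot close this gap.

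The constants depend on the degree, and the proofs use Gaussian inputs. When the reachable interval is very asymmetric, we determine where learning begins, but not always where the error becomes small. That case, non-polynomial targets and non-Gaussian inputs remain open.

## Appendix

Let $Y$ denote a noisy label. Hypercontractivity gives $\|Y\|_{L^p}\le Cp^{d/2}$. Taking $p=4L$ with $L=\log N$, we obtain

$$
\big\|\max_i|y_i|\big\|_{L^4}\le N^{1/p}\|Y\|_{L^p}\le CL^{d/2},\qquad\Pr(|Y|>CL^{d/2})\le N^{-4}. \tag{15}
$$

### A.1 Proof of Lemma 4

The function $L-2\beta\sqrt{L\log L}$ is increasing on the part of $[2,\infty)$ where it is nonnegative. We may therefore assume $L=\log N$. Put $u=\beta\sqrt{L\log L}$, and let $\ell=e^{-q}/M(1)$ be the likelihood ratio of $Q$.

For $w\ge0$, we have $\log(1+w)\ge w-w^2/2$ and $w/(1+w)\ge w-w^2$. Eqs. (3) and (5) then give

$$
\mathbb E_Q\,\ell^s\le\exp\big(s\,\mathrm{KL}(\theta_1)+s^2L\big)\qquad(s\ge0).
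$$

This has two consequences. Chernoff's bound gives $Q(\ell>Ne^{-u})\le e^{-u^2/(4L)}$. Hölder's inequality, with $s=1/L$, gives $\|Y\|_{L^2(Q)}\le CL^{d/2}$, and hence $|F(\theta_1)|\le CL^{d/2}$.

Following [8], let $h$ be a function of one labeled sample, and split $\ell h$ according to whether $\ell\le Ne^{-u}$. Bound the first part by its variance and the second by the Cauchy–Schwarz inequality. This gives

$$
\mathbb E\Big|\frac1N\sum_i\ell_ih_i-\mathbb E_Qh\Big|\le\big(e^{-u/2}+2e^{-u^2/(8L)}\big)\|h\|_{L^2(Q)}\le\varepsilon\|h\|_{L^2(Q)},\qquad\varepsilon=3L^{-\beta/2}.
$$

Apply this to $h=1$ and to $h=Y-F(\theta_1)$. By Markov's inequality, $|\widehat y-F(\theta_1)|\le CL^{d/2}\sqrt\varepsilon$ outside an event of probability $2\varepsilon+\sqrt\varepsilon$. On that event, use $|\widehat y|\le\max_i|y_i|$, Eq. (15) and Hölder's inequality. Altogether,

$$
\|\widehat y-F(\theta_1)\|_{L^2}\le CL^{d/2}\varepsilon^{1/8}\le C/L. \qquad ∎
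$$

### A.2 Proof of Proposition 6

The sets $W=\{q\le\tau,\ Y>t\}$, over all centers, metrics and thresholds, have VC dimension at most $CD^2$. Let $\Pr_N$ be the empirical measure. The relative deviation inequality [14, Theorem 5.1] gives, with probability at least $1-1/N$ and for all such sets,

$$
|\Pr\nolimits_N(W)-\Pr(W)|\le\sqrt{\Pr\nolimits_N(W)\,n_0/N}+n_0/N,\qquad n_0=CD^2L .
$$

By Eq. (15), all labels are bounded by $B=CL^{d/2}$ with probability at least $1-N^{-3}$. Assume both events.

Consider an ellipsoid containing $n\ge16n_0$ sample points. Its probability is at least $n/(2N)\ge1/N$. The empirical and population distribution functions of $Y$, conditioned on the ellipsoid, differ by at most $C\sqrt{n_0/n}$. By Eq. (15), labels beyond $B$ contribute at most $C/N$ to the population conditional mean.

The average label in the ellipsoid is therefore within $CB\sqrt{n_0/n}$ of that mean. By Lemma 3, its distance from $\mathcal I_r(L)$ is at most

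$$
C\rho_r(L)/\sqrt L+CB\sqrt{n_0/n}.
$$

For $n<16n_0$ this bound is immediate, because $0\in\mathcal I_r(L)$.

If the denominator in Eq. (1) is zero, there is nothing to prove. Otherwise, since the weights decrease with $q$, the estimate is a convex combination of such averages over nested ellipsoids. The coefficients $\pi_l$ and the counts $n_l$ satisfy $\sum_l\pi_l/n_l=w_{\max}$. Jensen's inequality gives $\sum_l\pi_ln_l^{-1/2}\le\sqrt{w_{\max}}$, which completes the proof. ∎
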